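# The spectral gap of entropic self-transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropic optimal transport plan from a probability measure $\mu$ to itself defines a Markov operator. For smooth $\mu$ and small regularization $\varepsilon$, this operator approximates the Langevin diffusion run for time $\varepsilon$. We ask whether it inherits the spectral gap of the diffusion. It does not: there is a decreasing, sub-Gaussian density satisfying a Poincaré inequality whose Sinkhorn operator has no gap for any small $\varepsilon$.

A logarithmic Sobolev inequality is enough, with no assumption on the density or the support. We show that the worst-case relaxation time on $\mathbb R^d$ is, up to absolute constants,
$$\frac{C_{\rm LS}+C_{\rm P}\,\big(d+\log (C_{\rm P}/\varepsilon)\big)}{\varepsilon}.$$
The upper bound also holds with the intrinsic dimension of the support in place of $d$.

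Finally, we determine the worst-case mixing time from a warm start under a Poincaré inequality alone, and we obtain a gap for two different marginals with unbounded supports.

## 1. Introduction

Linearizing the Schrödinger system produces two conditional expectation operators, the Sinkhorn operators. The fluctuations of empirical entropic optimal transport are governed by the resolvent of their composition, so the size of this resolvent matters when the regularization $\varepsilon$ decreases.

Mordant (2024) studies this regime for smooth densities that are bounded above and below on a convex body. There the composition behaves like a diffusion over a time of order $\varepsilon$, and the analysis uses a spectral gap of the same order. That paper closes by asking what remains true for less regular distributions, such as sub-Gaussian ones.

The gap of a diffusion does not depend on such regularity: it is determined by a Poincaré constant. We investigate whether the same is true of the Sinkhorn operator.

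### 1.1 Sinkhorn operators

Let $\mu,\nu$ be probability measures on $\mathbb R^d$ with finite second moments. The entropic plan $\pi_\varepsilon$ minimizes $\iint\frac12|x-y|^2\,d\pi+\varepsilon\,{\rm KL}(\pi\,\|\,\mu\otimes\nu)$ among their couplings. It is the only coupling of the form
$$d\pi_\varepsilon=\exp\Big(\frac{f_\varepsilon(x)+g_\varepsilon(y)-|x-y|^2/2}{\varepsilon}\Big)\,d\mu\,d\nu .$$
The potentials are integrable and unique up to a constant (Nutz, 2021).

For $(X,Y)\sim\pi_\varepsilon$, set
$$K_\varepsilon h(x)=\mathbb E[h(Y)\mid X=x],\qquad \gamma_\varepsilon(\mu,\nu)=1-\|K_\varepsilon\|_{L^2_0(\nu)\to L^2_0(\mu)},$$
where $L^2_0$ consists of the centred functions. We call $\gamma_\varepsilon$ the *gap* and $1/\gamma_\varepsilon$ the *relaxation time*. Up to a factor two, the latter is the norm of $({\rm id}-K_\varepsilon^*K_\varepsilon)^{-1}$ on $L^2_0(\nu)$.

### 1.2 Self-transport as a diffusion

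When $\nu=\mu$, we take $g_\varepsilon=f_\varepsilon$ and write $\gamma_\varepsilon(\mu)$. Put $G_\varepsilon(z)=e^{-|z|^2/2\varepsilon}$ and $w=e^{f_\varepsilon/\varepsilon}\mu$. The Schrödinger system becomes
$$u(x):=\int G_\varepsilon(x-y)\,dw(y),\qquad \mu=u\,w,\qquad d\pi_\varepsilon=G_\varepsilon(x-y)\,dw(x)\,dw(y).\tag{1}$$
The operator $K_\varepsilon$ is then Markov, reversible for $\mu$ and positive semidefinite.

For smooth densities, it approximates the time-$\varepsilon$ transition of $dX_t=\frac12\nabla\log\mu(X_t)\,dt+dB_t$. That transition has gap $1-e^{-\varepsilon/2C_{\rm P}}$, where $C_{\rm P}$ is the Poincaré constant of $\mu$. This suggests the following question.

> *Does self-transport inherit the spectral gap of the diffusion it approximates? If not, which functional inequality does it need, and how much is lost?*

### 1.3 Main results (informal)

The answer to the first part is no. A Poincaré inequality, even combined with Gaussian tails, allows $\gamma_\varepsilon(\mu)=0$ for all small $\varepsilon$ (Theorem 7).

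A finite logarithmic Sobolev constant $C_{\rm LS}$ always gives a gap (Theorem 1):
$$\frac1{\gamma_\varepsilon(\mu)}\lesssim\frac{C_{\rm LS}}{\varepsilon}+d\,\frac{C_{\rm P}}{\varepsilon}+\frac{C_{\rm P}}{\varepsilon}\log\frac{C_{\rm P}}{\varepsilon}\qquad(\varepsilon\le C_{\rm P}).$$
Each of the three terms is attained, so this is the exact worst-case order, jointly in all four parameters (Theorem 12).

Under a Poincaré inequality alone, the chain still converges from a warm start, but only at a stretched-exponential rate. Theorem 14 gives the exact worst-case number of steps.

### 1.4 Related literature

#### 1.4.1 Self-transport and diffusions

The diffusion limit of the doubly stochastic Gaussian kernel was studied by Marshall and Coifman (2019). Wormell and Reich (2021) proved spectral convergence on the torus. Agarwal et al. (2024) and Mulcahy and Pal (2026) compare entropic plans with diffusions, and Gottwald et al. (2025) use self-transport for sampling. These approximation results concern regular densities.

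A useful comparison is the proximal sampler, which adds $\mathcal N(0,\varepsilon I)$ noise and then resamples from the posterior. It is also reversible for $\mu$ and built from a Gaussian kernel. Its gap is always at least $\varepsilon/(\varepsilon+C_{\rm P})$; see Chen et al. (2022) and Chen, Liu and Yang (2026). None of the three losses above occurs for it.

#### 1.4.2 Contraction of Sinkhorn operators

The gap enters the limit theorems of Harchaoui, Liu and Pal (2024) and González-Sanz, Loubes and Niles-Weed (2022). Most quantitative information on it comes from work on Sinkhorn's algorithm.

For bounded supports, Hilbert's metric gives a bound exponentially small in $1/\varepsilon$ (Franklin and Lorenz, 1989). Eckstein (2023) extends that method to sufficiently light tails. For bounded costs, Chizat, Delalande and Vaškevičius (2024) obtain contraction of order $\varepsilon^2$ for a bounded log-density on a convex set, and of order $\varepsilon$ under log-concavity.

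Another approach combines a functional inequality with a *uniform* bound on ${\rm Cov}(Y\mid X=x)$, or equivalently on the Hessian of a potential. See Chewi and Pooladian (2023), Conforti, Durmus and Greco (2023) and Chiarini et al. (2024). Such Hessian bounds come from convexity assumptions or from a bounded support. We know of no earlier estimate of the gap from a functional inequality alone.

#### 1.4.3 Tools

The use of positive definiteness in (1) follows Feydy et al. (2019). We pass from sets to functions by Maz'ya's truncation method; see Bakry et al. (1995), and Barthe and Roberto (2003) for the capacity form of the logarithmic Sobolev inequality.

Our high-dimensional example borrows two ideas from statistical mechanics. First-order phase transitions slow down Markov chains (Gore and Jerrum, 1999), and narrow potential wells produce such transitions (van Enter and Shlosman, 2002).

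### 1.5 Outline of the paper

Section 2 recalls the functional inequalities. Section 3 gives lower bounds on the gap for one and for two measures. Section 4 describes the obstruction to mixing and shows that the one-measure bound is optimal. Section 5 contains applications and Section 6 open problems. The proofs are in the Appendix.

### 1.6 Notation

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the letter $C$ involve absolute constants only. In the setting of (1), for a Borel set $A$, we write
$$u_A(x)=\int_AG_\varepsilon(x-y)\,dw(y),\qquad \Gamma_\varepsilon(A)=\frac{\pi_\varepsilon(A\times A^c)}{\mu(A)\mu(A^c)}.$$
Thus $K_\varepsilon\mathbf 1_A=u_A/u$. Testing with $\mathbf 1_A$ gives $\gamma_\varepsilon(\mu)\le\Gamma_\varepsilon(A)$.

A metric space has *doubling dimension at most $k$* if each ball is covered by $2^k$ balls of half the radius. We always take $k\ge1$. For any subset of $\mathbb R^d$ one may take $k=3d$.

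## 2. Background on functional inequalities

The constants $C_{\rm P}(\mu)\le C_{\rm LS}(\mu)$ are the smallest ones such that
$${\rm Var}_\mu(h)\le C_{\rm P}\int|\nabla h|^2d\mu,\qquad {\rm Ent}_\mu(h^2)\le2C_{\rm LS}\int|\nabla h|^2d\mu$$
for all bounded smooth $h$. The measure need not have a density.

Both inequalities tensorize, and an $L$-Lipschitz map multiplies their constants by at most $L^2$. A Poincaré inequality implies finite moments, and a logarithmic Sobolev inequality implies sub-Gaussian tails (Bakry, Gentil and Ledoux, 2014). Dilating $\mu$ by $s$ and replacing $\varepsilon$ by $s^2\varepsilon$ leaves the gap unchanged, so we often take $\varepsilon=1$.

On the line we use the criteria of Muckenhoupt (1972) and Bobkov and Götze (1999). Let $x_0$ be a median of $\mu$, and let $p$ be the density of its absolutely continuous part. Put $F(x)=\mu([x,\infty))$ for $x>x_0$ and $F(x)=\mu((-\infty,x])$ for $x<x_0$. With suprema over $\{F>0\}$,
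$$C_{\rm P}\lesssim\sup_xF(x)\Big|\int_{x_0}^x\frac1p\Big|,\qquad C_{\rm LS}\lesssim\sup_xF(x)\log\frac1{F(x)}\,\Big|\int_{x_0}^x\frac1p\Big|.\tag{2}$$
In particular, $C_{\rm LS}\lesssim\int_I1/p$ when $\mu$ is carried by an interval $I$.

## 3. Lower bounds on the gap

### 3.1 One measure case

**Theorem 1.** *Let $\mu$ satisfy a logarithmic Sobolev inequality, and let its support have doubling dimension at most $k$. For every $\varepsilon>0$,*
$$\frac1{\gamma_\varepsilon(\mu)}\lesssim1+\frac{C_{\rm LS}+C_{\rm P}\big(k+\log(2+C_{\rm P}/\varepsilon)\big)}{\varepsilon}.$$

The proof is in Appendix B. The ambient dimension does not enter the bound.

**Remark 2 (A fixed measure).** Lemma 17 below gives $\mathbb E|X-Y|^2\lesssim k\varepsilon$. Testing with the coordinate functions, we get $\gamma_\varepsilon(\mu)\lesssim k\varepsilon/{\rm tr\,Cov}(\mu)$. Hence, if $\mu$ is as in Theorem 1 and is not a point mass, the order of the gap lies between $\varepsilon/\log(1/\varepsilon)$ and $\varepsilon$.

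The logarithm and the constant $C_{\rm LS}$ disappear if the measure itself is doubling.

**Proposition 3.** *Suppose that $\mu(B(x,2r))\le2^k\mu(B(x,r))$ for all $r>0$ and $x\in{\rm supp}\,\mu$. Then $1/\gamma_\varepsilon(\mu)\lesssim1+kC_{\rm P}/\varepsilon$.*

This covers densities bounded above and below on a convex body, and so the self-transport setting of Mordant (2024).

### 3.2 Two-measure case

Theorem 1 follows from a statement about general entropic plans. It requires only an *averaged* bound on the conditional spread: for some Borel map $T$ and some $\sigma>0$, $D\ge0$,
$$\iint e^{|y-T(x)|^2/\sigma^2}\,d\pi_\varepsilon(x,y)\le e^D.\tag{3}$$

**Theorem 4.** *Let $\mu$ satisfy a logarithmic Sobolev inequality, let $\nu$ be sub-Gaussian, and assume (3). With $\lambda=\sigma^2/\varepsilon^2$, and with $C_{\rm P},C_{\rm LS}$ the constants of $\mu$,*
$$\frac1{\gamma_\varepsilon(\mu,\nu)}\lesssim1+\lambda\Big[C_{\rm LS}+C_{\rm P}\big(D+\log(2+\lambda C_{\rm P})\big)\Big].$$

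With $T=0$, condition (3) only says that $\nu$ is sub-Gaussian. Every such pair therefore has a gap of order at least $\varepsilon^2/\log(1/\varepsilon)$.

## 4. Walls and optimality

In self-transport, a heavy region attracts all sufficiently light mass out to some large distance $R$. Farther away, the light mass is coupled with itself. The change takes place in a layer of width $\varepsilon/R$, which can be much thinner than the usual step $\sqrt\varepsilon$. The chain rarely crosses this layer, although the diffusion meets no obstacle there. We call the layer a *wall*.

**Lemma 5 (Walls).** *Let $d=1$, $a<b$, $B=(-\infty,a]$ and $A=(b,\infty)$. If $\Lambda^{-1}\le u_A(b)/u_B(b)\le\Lambda$, then*
$$\pi_\varepsilon(A\times A^c)\le\Lambda\int_{(a,\infty)}e^{-(b-a)|x-b|/\varepsilon}\,d\mu(x).$$

A wall is most effective when the density dips at the same place. We will use the *notch* $\omega_R$ defined by
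$$\frac1{\omega_R(t)}=1+\frac R{(1+R|t|)^2}.$$
The last term has integral one on each half-line, and $\omega_R(t)\le\min\{1,(1+R|t|)^2/R\}$. Hence, for $t\ge0$ and $cR\ge2$,
$$\int_t^\infty\frac{e^{-s}}{\omega_R(s)}\,ds\le2e^{-t},\qquad\int_{\mathbb R}e^{|s|}\omega_R(s)\,e^{-cR|s|}\,ds\le\frac{C(c)}{R^2}.\tag{4}$$
The first bound shows that the notch hardly affects the criteria (2). The second shows that it leaves little mass in a wall of width $1/R$.

**Remark 6 (The power in Theorem 4).** Let $\varepsilon\le1$, $\nu=\frac12(\delta_{-1}+\delta_1)$ and $\mu\propto\omega_{1/\varepsilon}\mathbf 1_{[-1,1]}$. By (2), $C_{\rm LS}(\mu)\lesssim1$. By symmetry, $\mathbb E[Y\mid X]=\tanh(X/\varepsilon)$, so (4) gives
$$\gamma_\varepsilon(\mu,\nu)\le\int\cosh^{-2}(x/\varepsilon)\,d\mu\lesssim\varepsilon^2.$$
Thus the power $\varepsilon^2$ cannot be improved uniformly for two measures, and self-transport gains a full power of $\varepsilon$.

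### 4.1 A Poincaré inequality is not enough

**Theorem 7.** *Let $c:[0,\infty)\to[1,\infty)$ be nondecreasing, with $c(x)=o(x)$. There is a density $\mu\propto e^{-V}$ on $[0,\infty)$, with $V$ smooth, $V'\ge c$, and $x^2/2\le V(x)\le10x^2$ for large $x$, such that*
$$C_{\rm P}(\mu)\le4\qquad\text{and}\qquad\gamma_\varepsilon(\mu)=0\quad\text{for every }0<\varepsilon\le1/20.$$

The proofs of Lemma 5 and Theorem 7 are in Appendix C. In particular, Gaussian tails and a Poincaré inequality do not make ${\rm id}-K_\varepsilon^*K_\varepsilon$ boundedly invertible on $L_0^2$.

**Remark 8 (The threshold).** If $V(x)=O(x^2)$ and $V'(x)\ge\delta(1+x)$ for some $\delta>0$, then (2) gives $C_{\rm LS}<\infty$, and Theorem 1 gives a gap. So the condition $c(x)=o(x)$ is optimal. Since $x/c(x)$ may diverge arbitrarily slowly, the example can miss the logarithmic Sobolev criterion by an arbitrarily slowly growing factor.

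### 4.2 The three terms are necessary

In the next three propositions, $\kappa$ is any number larger than a suitable absolute constant. All the measures are compactly supported. The proofs are in Appendix D.

**Proposition 9 (The logarithm).**

1. *There are $\mu$ on $\mathbb R$ with $C_{\rm LS}\lesssim\kappa$ and a set $A$ of mass $1/2$ with $\Gamma_1(A)\lesssim1/(\kappa\log\kappa)$.*
2. *If $\psi(\varepsilon)\to\infty$ as $\varepsilon\to0$, there is a single measure $\mu$ on $[-1,1]$ with $C_{\rm LS}\lesssim1$ and*
$$\liminf_{\varepsilon\to0}\frac{\gamma_\varepsilon(\mu)\log(1/\varepsilon)}{\varepsilon\,\psi(\varepsilon)}=0.$$

**Proposition 10 (The logarithmic Sobolev constant).** *Let $R\ge(18\log\kappa)^{1/2}$. There are $\mu$ on $\mathbb R$ with $C_{\rm P}\lesssim\kappa$ and $C_{\rm LS}\lesssim\kappa R^2$, and a set $A$ with $e^{-R^2}\le\mu(A)\le1/2$ and $\Gamma_1(A)\lesssim1/(\kappa R^2)$.*

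**Proposition 11 (The dimension).** *There is an absolute constant $C_0$ with the following property. If $d\ge C_0\log\kappa$, there are $\mu$ on $\mathbb R^d$ with $C_{\rm LS}\lesssim\kappa$ and a set $A$ with $1/4\le\mu(A)\le3/4$ and $\Gamma_1(A)\lesssim1/(\kappa d)$.*

In Proposition 11, $\kappa$ may stay fixed while $d\to\infty$. Hence no function of $C_{\rm LS}/\varepsilon$ alone bounds the relaxation time. The wall is now a sphere, at which the law of the angle between $X$ and $Y$ has a first-order phase transition. The absolute constants in this construction are very large, and we do not optimize them.

Together with Theorem 1, the three examples give the main result.

**Theorem 12.** *There is an absolute constant $\kappa_0$ such that, for all $d\ge1$ and $\kappa_0\varepsilon\le P\le S$,*
$$\sup\Big\{\frac1{\gamma_\varepsilon(\mu)}:\ \mu\text{ on }\mathbb R^d,\ C_{\rm P}(\mu)\le P,\ C_{\rm LS}(\mu)\le S\Big\}\asymp\frac{S+P\big(d+\log(P/\varepsilon)\big)}{\varepsilon}.$$

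**Remark 13 (Smooth densities).** The examples have singular parts, but this is only a convenience. Convolution with $\mathcal N(0,tI)$ increases $C_{\rm P}$ and $C_{\rm LS}$ by at most $t$. The entropic plans converge weakly as $t\to0$ (Ghosal, Nutz and Bernton, 2022). The gap is an infimum of Rayleigh quotients of bounded continuous functions, so it is upper semicontinuous along this limit. Theorem 12 therefore also holds within the class of smooth positive densities.

## 5. Application to sampling and inference

Let $\tau_\varepsilon(\mu,\delta)$ be the least $j$ such that ${\rm Var}_\mu(K_\varepsilon^jh)\le\delta$ for all $0\le h\le1$. If the chain starts from a law with density at most $M$ with respect to $\mu$, its $\chi^2$-divergence from $\mu$ is at most $M^2\delta$ after that many steps.

**Theorem 14.** *Let $P\ge\kappa_0\varepsilon$ and $0<\delta\le1/30$. If $C_{\rm P}(\mu)\le P$ and the support of $\mu$ has doubling dimension at most $k$, then*
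$$\tau_\varepsilon(\mu,\delta)\lesssim\frac P\varepsilon\,\Big(k+\log\frac P{\varepsilon\delta}\Big)\log\frac1\delta .$$
*The supremum of $\tau_\varepsilon(\mu,\delta)$ over all $\mu$ on $\mathbb R^d$ with $C_{\rm P}(\mu)\le P$ is of exactly this order, with $k=d$.*

Theorems 12 and 14 are proved in Appendix E. For large $j$, the worst-case variance after $j$ steps is thus $\exp(-\Theta(\sqrt{j\varepsilon/P}))$. For the diffusion it is at most $\exp(-j\varepsilon/P)$.

**Remark 15 (Variance of the empirical plan).** Let $\mu,\nu$ be compactly supported, and let $\hat\pi_\varepsilon$ be computed from two independent samples of size $n$. For fixed $\varepsilon$ and bounded $\eta$, the statistic $\sqrt n\int\eta\,d(\hat\pi_\varepsilon-\pi_\varepsilon)$ is asymptotically normal (González-Sanz, Loubes and Niles-Weed, 2022). Its limiting variance is ${\rm Var}_\mu a+{\rm Var}_\nu b$, where $a(x)+b(y)$ is the $L^2(\pi_\varepsilon)$ projection of $\eta$ onto additive functions.

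By the definition of the gap,
$${\rm Var}_{\pi_\varepsilon}\eta\ \ge\ {\rm Var}\big(a(X)+b(Y)\big)\ \ge\ \gamma_\varepsilon\,({\rm Var}_\mu a+{\rm Var}_\nu b),$$
and the constant is optimal over additive $\eta$. So $1/\gamma_\varepsilon$ is the largest factor by which the limiting variance can exceed that of sampling directly from $\pi_\varepsilon$. Theorem 12 gives its worst-case value under the null hypothesis $\mu=\nu$.

## 6. Conclusion

Self-transport approximates a diffusion when the density is regular, but the reweighting that enforces the marginals can create walls that the diffusion does not have. A wall around a set of mass $a$ can cost a factor $\log(1/a)$. This is exactly what a logarithmic Sobolev inequality gains over a Poincaré inequality.

Our results concern population operators and $L^2$ estimates. They leave the following questions open.

**Open Problem 1.** Does a logarithmic Sobolev inequality for $\mu$ imply that $K_\varepsilon$ contracts relative entropy?

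**Open Problem 2.** Under the same assumption, how many observations are needed for the empirical operator to satisfy Theorem 1, once isolated observations are discarded?

## Appendix A. Additional results

We drop the index $\varepsilon$ from $K$, $\pi$ and $G$.

**Lemma 16.** *In the setting of (1), $u_A(x)^2\le\mu(A)$ for all $x$ and $A$. In particular, $u\le1$ and $w\ge\mu$. If $A$ has diameter at most $r$, then $w(A)^2\le e^{r^2/2\varepsilon}\mu(A)$.*

*Proof.* The kernel $G(x-y)$ is positive semidefinite and $G(0)=1$. The Cauchy–Schwarz inequality, applied to $\delta_x$ and $w|_A$, gives $u_A(x)^2\le\pi(A\times A)\le\mu(A)$. For the last claim, note that $\pi(A\times A)\ge e^{-r^2/2\varepsilon}w(A)^2$. ∎

**Lemma 17.** *If the support of $\mu$ has doubling dimension at most $k$, its self-transport plan satisfies*
$$\iint e^{|x-y|^2/4\varepsilon}\,d\pi\le C^k.$$

*Proof.* Take $\varepsilon=1$ and $r=\sqrt k$. Let $(x_i)$ be a maximal $r$-separated subset of the support, and partition the support into Borel cells $Q_i\subset B(x_i,r)$. By Lemma 16,
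$$w(Q_i)w(Q_j)\le e^{2k}\,\frac{\mu(Q_i)+\mu(Q_j)}2.$$
At most $2^{k(l+2)}$ of the points $x_j$ lie within distance $2^lr$ of a given $x_i$. The integral equals $\iint e^{-|x-y|^2/4}\,dw\,dw$, so it is at most
$$e^{2k}\sup_i\sum_je^{-(|x_i-x_j|-2r)_+^2/4}\le e^{2k}\sum_{l\ge0}\Big(2^{l+2}e^{-(2^{l-1}-2)_+^2/4}\Big)^k\le C^k.\qquad∎$$

For bounded $h$, define
$$\mathcal E(h)=\mathbb E\,{\rm Var}(h(Y)\mid X)={\rm Var}_\nu(h)-{\rm Var}_\mu(Kh).$$
An inequality ${\rm Var}_\nu\le M\mathcal E$ gives $1-\|K\|^2\ge1/M$ on centred functions, and hence $1/\gamma_\varepsilon\le2M$.

**Lemma 18.** *Suppose that $\nu=\mu$ or that $\nu$ is sub-Gaussian. Assume (3) and let $\lambda=\sigma^2/\varepsilon^2$. For $0\le h\le1$, the function $Kh$ has a smooth version on $\mathbb R^d$, and*
$$\int|\nabla Kh|^2d\mu\le\lambda\,\mathcal E(h)\Big(D+\log\frac1{\mathcal E(h)}\Big).$$

*Proof.* The law of $Y$ given $X=x$ is proportional to $e^{(\langle x,y\rangle+g_\varepsilon(y)-|y|^2/2)/\varepsilon}d\nu(y)$. Its normalizing constant is finite for every $x$. For $\nu=\mu$, this follows from $u\le1$. For sub-Gaussian $\nu$, it follows because Jensen's inequality in the Schrödinger system bounds $g_\varepsilon(y)-|y|^2/2$ above by an affine function.

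Hence $Kh$ is smooth, and $\nabla Kh(x)=\varepsilon^{-1}{\rm Cov}(h(Y),Y\mid X=x)$. With $v(x)={\rm Var}(h(Y)\mid X=x)$, Cauchy–Schwarz gives
$$|\nabla Kh(x)|^2\le\varepsilon^{-2}\,v(x)\,\mathbb E\big[|Y-T(x)|^2\mid X=x\big].\tag{5}$$
If $\mathcal E(h)=0$, there is nothing more to prove. Otherwise put $W=|Y-T(X)|^2/\sigma^2$, and apply Jensen's inequality under the probability measure $v(x)\,d\pi/\mathcal E(h)$. Since $v\le1$,
$$\mathbb E[v(X)W]\le\mathcal E(h)\log\frac{\mathbb E[v(X)e^W]}{\mathcal E(h)}\le\mathcal E(h)\log\frac{e^D}{\mathcal E(h)}.\qquad∎$$

We will also use the following fact. For $t>0$ and $p,q\ge0$,
$$t\le p+q\log t\quad\Longrightarrow\quad t\le2p+2q\log(2+2q).\tag{6}$$
It follows from $\log t\le t/(2+2q)+\log(2+2q)$.

## Appendix B. Proofs of the results of Section 3

### B.1 Proof of Theorems 4 and 1

Let $M$ denote the right-hand side in Theorem 4.

*Step 1: a capacity estimate.* Let $0\le h\le1$ and $\nu(h=0)\ge1/2$, and put $a=\nu(h=1)$. We claim that
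$$a\lesssim M\,\mathcal E(h).\tag{7}$$
We may assume $a>0$. Then $\mathcal E(h)>0$, because $\pi$ is equivalent to $\mu\otimes\nu$. We may also assume that $t:=a/\mathcal E(h)\ge32$.

By Chebyshev's inequality,
$$\mathbb P\big(|h(Y)-Kh(X)|\ge1/4\big)\le16\,\mathcal E(h)\le a/2\le1/4.$$
So $U=\{Kh\ge3/4\}$ and $U'=\{Kh\le1/4\}$ satisfy $\mu(U)\ge a/2$ and $\mu(U')\ge1/4$.

Write $I=\int|\nabla Kh|^2d\mu$. Since ${\rm Var}_\mu(Kh)\ge\mu(U)\mu(U')/4$, the Poincaré inequality gives
$$a\le32\,C_{\rm P}\,I.\tag{8}$$

Let $\chi$ be smooth, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$, with $|\chi'|\le3$. Recall that ${\rm Ent}_\mu(F)\ge\int F\varphi\,d\mu$ whenever $\int e^\varphi d\mu\le1$. Take $F=\chi(Kh)^2$. Let $\varphi$ equal $\log(1+\mu(U')/\mu(U))$ on $U$, $-\infty$ on $U'$, and $0$ elsewhere. As $s\mapsto s\log(1+1/(4s))$ is increasing,
$$\frac a4\log\frac1a\le\frac a2\log\Big(1+\frac1{2a}\Big)\le{\rm Ent}_\mu(F)\le18\,C_{\rm LS}\,I.\tag{9}$$

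Now combine Lemma 18 with (8) and (9):
$$t=\frac aI\cdot\frac I{\mathcal E(h)}\le\lambda\,\frac aI\Big(D+\log t+\log\frac1a\Big)\le72\,\lambda\big(C_{\rm P}D+C_{\rm P}\log t+C_{\rm LS}\big).$$
By (6), $t\lesssim M$. This proves (7).

*Step 2: truncation.* Let $h$ be bounded, with median zero under $\nu$. For $j\in\mathbb Z$, put $h_j^\pm=\min\{(\pm h-2^j)_+,2^j\}$. Then
$$\sum_{j,\pm}|h_j^\pm(y)-h_j^\pm(y')|=|h(y)-h(y')|.$$
Moreover, $\mathcal E(h)=\frac12\mathbb E(h(Y)-h(Y'))^2$, where $Y,Y'$ are conditionally independent copies given $X$. It follows that $\sum_{j,\pm}\mathcal E(h_j^\pm)\le\mathcal E(h)$.

Applying (7) to each $2^{-j}h_j^\pm$ gives
$${\rm Var}_\nu(h)\le\int h^2d\nu\le16\sum_{j,\pm}4^j\,\nu(\pm h\ge2^{j+1})\lesssim M\,\mathcal E(h).$$
This proves Theorem 4.

For self-transport, Lemma 17 gives (3) with $T={\rm id}$, $\sigma^2=4\varepsilon$ and $D\lesssim k$. Theorem 1 follows. ∎

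### B.2 Proof of Proposition 3

Take $\varepsilon=1$ and $r=\sqrt k$. Fix $x$ in the support and put $m=\mu(B(x,r))$. By the usual packing argument, the support has doubling dimension $\lesssim k$.

Use the cells from the proof of Lemma 17. At most $C^{k(l+1)}$ of them meet $B(x,2^lr)$, and each of these has mass at most $2^{k(l+2)}m$. Lemma 16 then gives $w(B(x,2^lr))\le C^{k(l+1)}\sqrt m$. Summing over dyadic annuli,
$$u(x')\le\int e^{-|x'-y|^2/4}\,dw(y)\le C^k\sqrt m\qquad\text{for }x'\in B(x,r).$$
Since $w=\mu/u$, this also gives $u(x)\ge e^{-k/2}w(B(x,r))\ge C^{-k}\sqrt m$.

Therefore $\mathbb E[e^{|Y-x|^2/4}\mid X=x]\le C^k$, and so $\mathbb E[|Y-x|^2\mid X=x]\lesssim k$. By (5) and the Poincaré inequality,
$${\rm Var}_\mu(h)=\mathcal E(h)+{\rm Var}_\mu(Kh)\le(1+CkC_{\rm P})\,\mathcal E(h).\qquad∎$$

## Appendix C. Proofs of Lemma 5 and Theorem 7

### C.1 Proof of Lemma 5

The derivative of $\varepsilon\log(u_A/u_B)$ is the difference between the means of two probability measures, carried by $A$ and by $B$ respectively. It is therefore at least $b-a$.

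By symmetry of $\pi$,
$$\pi(A\times A^c)=\int_A\frac{u_B}u\,d\mu+\int_{(a,b]}\frac{u_A}u\,d\mu\le\int_A\frac{u_B}{u_A}\,d\mu+\int_{(a,b]}\frac{u_A}{u_B}\,d\mu.$$
Each of the last two integrands is at most $\Lambda e^{-(b-a)|x-b|/\varepsilon}$ on its domain. ∎

### C.2 Proof of Theorem 7

*Step 1: the density.* For $R=4^j$, with $j\ge j_0$ and $j_0$ large, put $c_R=c(4R)$ and
$$V(x)=9R^2+c_R(x-R)\qquad\text{on }[R,4R-1].$$
Extend $V$ linearly to $[0,4^{j_0}]$. On $[4R-1,4R]$, the function must increase by $(135+o(1))R^2$, so it can be interpolated smoothly with $V'\ge c_R$. The stated bounds on $V$ and $V'$ follow.

For bounded smooth $h$ with $h(0)=0$,
$$\int h^2e^{-V}\le\int h^2V'e^{-V}=2\int hh'e^{-V}.$$
By Cauchy–Schwarz, $C_{\rm P}\le4$.

*Step 2: locating a wall.* Fix $\varepsilon\le1/20$ and let $R=4^j\to\infty$. Consider the continuous function
$$F(b)=\frac{u_{(b,\infty)}(b)}{u_{[0,R]}(b)}.$$

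First take $b=(1+\sqrt\varepsilon)R$. By Lemma 16, the numerator is at most $\mu((R,\infty))^{1/2}\le e^{-(9/2+o(1))R^2}$. Since $w\ge\mu$, the denominator is at least
$$\mu([R-2,R-1])\,e^{-(\sqrt\varepsilon R+2)^2/2\varepsilon}=e^{-(9/16+1/2+o(1))R^2}.$$
So $F(b)<1$ for large $R$.

Next take $b=2R$. The numerator is at least $e^{-1/2\varepsilon}\mu((2R,2R+1))=e^{-(9+o(1))R^2}$. For $y\le R$ we have $(2R-y)^2\ge R^2+(R-y)^2$. The denominator is therefore at most $e^{-R^2/2\varepsilon}u(R)\le e^{-10R^2}$. So $F(b)>1$.

Hence $F(b)=1$ for some $b\in((1+\sqrt\varepsilon)R,2R)$.

*Step 3: the flux.* Let $p$ be the density of $\mu$ and let $A=(b,\infty)$. We have $(b-R)/\varepsilon\ge R$, and $p(x)\le p(b)e^{c_R|x-b|}$ for $x>R$. Lemma 5 with $a=R$ gives
$$\pi(A\times A^c)\le\frac{2p(b)}{R-c_R}.$$
On the other hand, $\mu(A)\ge\mu((b,b+1/c_R))\ge p(b)/(2c_R)$, and $\mu(A^c)\to1$. Thus $\gamma_\varepsilon(\mu)\lesssim c_R/R$, which tends to zero. ∎

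## Appendix D. Proofs of Propositions 9–11

### D.1 Proof of Proposition 9

Let $(\varepsilon_j)$ be a finite or infinite sequence, with $\varepsilon_1$ small and $\varepsilon_{j+1}\le\varepsilon_j^{20}$. Put
$$L_j=\log(1/\varepsilon_j),\qquad r_j=\big(\tfrac23\varepsilon_jL_j\big)^{1/2},\qquad R_j=r_j/\varepsilon_j.$$
Given weights $a_j\ge1/L_j$ with $\sum a_j\le1$, define on $[-1,1]$
$$\frac1{p(x)}=1+\sum_j\frac{a_jR_j}{(1+R_j|x|)^2},\qquad\mu\propto p(x)\,dx+\sum_j\varepsilon_j^{1/10}(\delta_{r_j}+\delta_{-r_j}).$$
We have $\int1/p\le4$ and $p\le1$, so $1\le\int p\le2$. The normalizing constant is therefore of order one, and (2) gives $C_{\rm LS}\lesssim1$.

Fix $j$, drop the index, and consider self-transport at $\varepsilon=\varepsilon_j$. Let $A=(0,\infty)$ and $J=(-r,r)$. The atoms in $J$ have total mass $\lesssim\varepsilon^2$, and $p(x)\le(1+R|x|)^2/(aR)$. Hence $\mu(J)\lesssim\varepsilon L^3$.

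Since $w\ge\mu$, the atoms at $\pm r$ give $u\gtrsim\varepsilon^{1/10}e^{-r^2/2\varepsilon}=\varepsilon^{13/30}$ on $J$. Consequently,
$$\pi(J\times J)\le w(J)^2\lesssim\varepsilon^{17/15}L^6.$$

The measure $w$ is even, and $G(x+y)\le e^{-2Rx}G(x-y)$ for $x>0$ and $y\ge r$. So $\mathbb P(Y\le-r\mid X=x)\le e^{-2Rx}$ for $x>0$. Using the symmetries of $\pi$, and $e^{-2Rr}=\varepsilon^{4/3}$ for the atoms outside $J$, we get
$$\pi(A\times A^c)\le\pi(J\times J)+2\int_Ae^{-2Rx}d\mu\lesssim\varepsilon^{17/15}L^6+\varepsilon^2+\varepsilon^{4/3}+\frac1{aR^2}\lesssim\frac{\varepsilon}{aL}.$$

For the first claim, take a single term with $a_1=1$ and $\varepsilon_1=1/\kappa$, and dilate by $\sqrt\kappa$. For the second, take $a_j=2^{-j}$, and choose $\varepsilon_j$ so small that $L_j\ge2^j$ and $\psi(\varepsilon_j)\ge4^j$. ∎

### D.2 Proof of Proposition 10

Here $\varepsilon=1$. Put $\ell=(\frac12\log\kappa)^{1/2}\ge2$, so that $R\ge6\ell$. Let $b=R-\ell$ and $m=e^{\ell^2-b^2}$. Then
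$$\sqrt m\,G(\ell)=G(b),\qquad e^{-R^2}\le m\le e^{-2R^2/3}.$$
Let $\mu$ have an atom of mass $m$ at $R$, the density
$$p(x)=\frac m\kappa\,e^{|x-b|}\,\omega_R(x-b)\qquad\text{on }(0,R),$$
and its remaining mass, which exceeds $1/2$, at $0$. For $A=(b,\infty)$ we have $\mu((b,R))\le me^{\ell}/\kappa\le me^{-\ell^2}$, so $m\le\mu(A)\le2m$.

*Step 1: the functional inequalities.* The median is $0$. For $x=b-t\in(0,b]$, we have $\mu([x,\infty))\le3me^t$, and (4) gives $\int_0^x1/p\le2\kappa e^{-t}/m$. For $x\in(b,R]$, the corresponding bounds are $2m$ and $4\kappa/m$. All these tails have mass at least $m$. By (2), $C_{\rm P}\lesssim\kappa$ and $C_{\rm LS}\lesssim\kappa R^2$.

*Step 2: the wall is at $b$.* Lemma 16 gives $1/2\le w(\{0\})\le1$. So $u\ge G/2$ and $u_{\{0\}}(b)\asymp G(b)$. The same lemma gives
$$u_A(b)\le\sqrt m\,G(\ell)+\mu((b,R))^{1/2}\le2G(b).$$

For the reverse bound, note that $G(R-y)/G(y)=m^{-1/2}e^{-R(b-y)}$. Splitting $u(R)$ over $\{0\}$, $(0,b]$ and $A$, and using (4),
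$$u(R)\le G(R)+\frac2{\sqrt m}\int_0^be^{-R(b-y)}p(y)\,dy+\sqrt{2m}\lesssim\sqrt m.$$
Thus $w(\{R\})=m/u(R)\gtrsim\sqrt m$, and so $u_A(b)\gtrsim G(b)$.

*Step 3: the flux.* Lemma 5 applies with $a=0$ and an absolute $\Lambda$. We have $b\ge5R/6$ and $b\ell\ge2\ell^2+R$. By (4),
$$\pi(A\times A^c)\lesssim\frac m{\kappa R^2}+me^{-b\ell}\lesssim\frac m{\kappa R^2}.$$
Dividing by $\mu(A)\mu(A^c)\ge m/2$ completes the proof. ∎

### D.3 Proof of Proposition 11

Again $\varepsilon=1$. Fix $\alpha=10^{-4}$, an integer $Q$ with $\alpha\log Q\ge2$, and an even integer $\Delta$ with $3/\sqrt\Delta\le\alpha^2$. These are absolute constants. Put
$$n=\lfloor d/(\Delta Q^4)\rfloor,\qquad N=n\log Q,\qquad\ell=\sqrt{\log\kappa}\ge3.$$
By taking $C_0$ large, we may assume that $n$ is as large, and $\ell/\sqrt n$ as small, as we wish.

*Step 1: an embedded torus.* For all large $n$, there is a $\Delta$-regular multigraph on $n$ vertices whose nontrivial adjacency eigenvalues have modulus at most $3\sqrt\Delta$ (Friedman, 2008). Let $(M_{ij})$ be its adjacency matrix divided by $\Delta$.

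For $\vartheta\in\mathbb T=\mathbb R/2\pi\mathbb Z$, let $\Pi(\vartheta)$ be the orthogonal projection of $\mathbb C^Q$ onto the line spanned by $(e^{il\vartheta})_{0\le l<Q}$. It is a unit vector in the $Q^2$-dimensional real space of Hermitian matrices, and
$$\langle\Pi(\vartheta),\Pi(\vartheta')\rangle=\phi(\vartheta-\vartheta'),\qquad\phi(\vartheta)=\Big|\frac1Q\sum_{l=0}^{Q-1}e^{il\vartheta}\Big|^2.$$
The function $\phi$ takes values in $[0,1]$, has mean $1/Q$, and is at least $1/2$ for $|\vartheta|\le1/Q$.

For $\theta\in\mathbb T^n$, define the unit vector
$$\Phi(\theta)=\Big(\sqrt{M_{ij}/n}\ \Pi(\theta_i)\otimes\Pi(\theta_j)\Big)_{M_{ij}>0}.$$
It has at most $\Delta Q^4n$ real coordinates, so we regard it as an element of $\mathbb R^d$. The map $\Phi$ is $C/\sqrt n$-Lipschitz, and
$$\langle\Phi(\theta),\Phi(\theta')\rangle=q(\theta-\theta'),\qquad q(\theta)=\frac1n\sum_{i,j}M_{ij}\,\phi(\theta_i)\phi(\theta_j)\in[0,1].$$
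With $\bar\phi=\frac1n\sum_i\phi(\theta_i)$, the eigenvalue bound gives $q\le\bar\phi^2+\alpha^2$.

*Step 2: two phases.* For $\theta$ uniform on $\mathbb T^n$, write
$$Z(t)=\mathbb Ee^{tq}=\sum_{m\ge0}\frac{t^m\,\mathbb Eq^m}{m!}=Z_-(t)+Z_0(t)+Z_+(t).$$
The three parts collect the terms with $m\le\alpha N$, with $\alpha N<m<2\alpha N$, and with $m\ge2\alpha N$. We first show that the middle part is negligible.

By convexity, $\mathbb Ee^{N\bar\phi}=(\mathbb EQ^\phi)^n\le2^n$. Also $y^{2m}\le(m/N)^{2m}e^{Ny}$ for $y\ge0$. In the middle range, therefore,
$$\mathbb Eq^m\le2^m\big(\mathbb E\bar\phi^{2m}+\alpha^{2m}\big)\le2^{n+1}(8\alpha^2)^m.$$
For $t\le20N$, we have $t^m/m!\le(20e/\alpha)^m$ in that range. Since $160e\alpha\le1/e$ and $\alpha N\ge2n$,
$$Z_0(t)\le2^{n+1}\sum_{m>\alpha N}e^{-m}\le e^{-n}\le e^{-n}Z(t)\qquad(0\le t\le20N).\tag{10}$$

Next, $q\ge1/4$ with probability at least $(\pi Q)^{-n}\ge e^{-2N}$. So $Z(16N)\ge e^{2N}$, whereas
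$$(Z_-+Z_0)(16N)\le16^{2\alpha N}e^N<e^{2N}/2.$$
Thus $Z_+>Z_-$ at $t=16N$. At $t=\alpha N/4$, on the other hand, $Z_+\le\sum_{m\ge2\alpha N}(e/8)^m<1\le Z_-$. Hence
$$Z_-(s_0^2)=Z_+(s_0^2)\qquad\text{for some }s_0\in\big[\tfrac12\sqrt{\alpha N},\,4\sqrt N\big].$$

Put $s_\pm=s_0\pm\ell$, so that $0<s_-<s_+\le\sqrt{20N}$. Define the absolute constant $c$ by $c\sqrt n=\alpha N/\sqrt{20N}$. The exponents in $Z_+$ exceed those in $Z_-$ by at least $\alpha N$. Therefore
$$\frac{Z_-}{Z_+}(s_+^2)\le e^{-2c\ell\sqrt n},\qquad\frac{Z_+}{Z_-}(s_-^2)\le e^{-2c\ell\sqrt n}.\tag{11}$$

*Step 3: the measure.* For $b\in[s_-,s_+]$, let $\rho_b$ have the density
$$\kappa^{-1}e^{|s-b|}\,\omega_{\sqrt n}(s-b)\qquad\text{on }(s_-,s_+),$$
with its remaining mass divided equally between $s_-$ and $s_+$. The continuous part has mass at most $2e^{2\ell-\ell^2}\le1/2$, so each atom has mass at least $1/4$. By (2) and (4), $C_{\rm LS}(\rho_b)\lesssim\kappa$.

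Let $\mu_b$ be the law of $s\Phi(\theta)$, where $s\sim\rho_b$ and $\theta$ is uniform and independent of $s$. The map $(s,\theta)\mapsto s\Phi(\theta)$ is $C$-Lipschitz on $[s_-,s_+]\times\mathbb T^n$. By tensorization, $C_{\rm LS}(\mu_b)\lesssim\kappa$.

Translations of $\theta$ preserve inner products, so they act through orthogonal maps that preserve $\mu_b$. By uniqueness, $u(s\Phi(\theta))$ depends only on $s$. Call it $u(s)$, and put $\bar w=\rho_b/u$. The law of $(|X|,|Y|)$ is then $H(s,s')\,d\bar w(s)\,d\bar w(s')$, where
$$H(s,s')=e^{-(s^2+s'^2)/2}Z(ss'),\qquad u(s)=\int H(s,s')\,d\bar w(s').$$

The decomposition of $Z$ gives $H=H_-+H_0+H_+$ and $u=u_-+u_0+u_+$. Each of the three kernels is nonnegative and positive semidefinite. By (10) and the separation of the exponents,
$$H_0\le e^{-n}H,\qquad\frac d{ds}\log\frac{u_+}{u_-}\ge\frac{\alpha N}s\ge c\sqrt n\qquad\text{on }[s_-,s_+].\tag{12}$$

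*Step 4: placing the notch on the wall.* Since $\iint H\,d\bar w\,d\bar w=1$, we have $\bar w(\{s_+\})^2H(s_+,s_+)\le1$. Cauchy–Schwarz for the kernel $H_-$ gives $u_-(s_+)^2\le H_-(s_+,s_+)$. Hence, by (11),
$$\frac14\,\frac{u_-}u(s_+)\le\bar w(\{s_+\})\,u_-(s_+)\le e^{-c\ell\sqrt n},\qquad\text{and likewise}\qquad\frac14\,\frac{u_+}u(s_-)\le e^{-c\ell\sqrt n}.\tag{13}$$
Also $u_0\le e^{-n}u$. So for every $b$, we have $u_+>u_-$ at $s_+$ and $u_+<u_-$ at $s_-$.

The measure $\bar w$ depends weakly continuously on $b$. Indeed, its mass is bounded because $H$ is bounded below on $[s_-,s_+]^2$. Every weak limit solves the limiting Schrödinger system, and that solution is unique. By the intermediate value theorem, there is $b\in(s_-,s_+)$ such that the functions associated with $\rho_b$ satisfy $u_+(b)=u_-(b)$. Fix this $b$.

*Step 5: the flux.* Let $A=\{|x|>b\}$, so that $1/4\le\mu_b(A)\le3/4$. Splitting $H$ into its three parts gives
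$$\pi(A\times A^c)\le e^{-n}+\int_{s>b}\frac{u_-}u\,d\rho_b+\int_{s\le b}\frac{u_+}u\,d\rho_b.$$
By (12) and the choice of $b$, both integrands are at most $e^{-c\sqrt n|s-b|}$. Using (4) for the continuous part and (13) for the atoms,
$$\pi(A\times A^c)\lesssim e^{-n}+e^{-c\ell\sqrt n}+\frac1{\kappa n}.$$
Since $\kappa=e^{\ell^2}$ and $\ell/\sqrt n$ is small, the first two terms are $\lesssim1/(\kappa n)$. Finally, $n\asymp d$. ∎

## Appendix E. Proofs of Theorems 12 and 14

By scaling, take $\varepsilon=1$. Let $C_1\ge1$ dominate the constants in the bounds on $C_{\rm P}$ and $C_{\rm LS}$ in Propositions 9–11, and put $\kappa=P/C_1$. Placing a measure on a line in $\mathbb R^d$ changes neither its functional constants nor its Sinkhorn operator.

### E.1 Proof of Theorem 12

The upper bound is Theorem 1 with $k=3d$.

For the lower bound, Proposition 9 gives an admissible measure with relaxation time $\gtrsim\kappa\log\kappa\asymp P\log P$.

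If $S/P\ge18\log\kappa$, Proposition 10 with $R^2=S/P$ gives an admissible measure with relaxation time $\gtrsim S$. Otherwise $S\lesssim P\log P$.

If $d\ge C_0\log\kappa$, Proposition 11 gives an admissible measure with relaxation time $\gtrsim Pd$. Otherwise $Pd\lesssim P\log P$.

The supremum thus dominates each of the three terms up to an absolute constant, and hence their sum. ∎

### E.2 Proof of Theorem 14

*Upper bound.* Let $0\le h\le1$. Put $v_j={\rm Var}_\mu(K^jh)$ and $e_j=\mathcal E(K^jh)=v_j-v_{j+1}$. The Poincaré inequality and Lemmas 17 and 18 give
$$v_{j+1}\le4P\,e_j\big(Ck+\log(1/e_j)\big).$$
As long as $v_{j+1}>\delta$, the ratio $t=v_{j+1}/e_j$ therefore satisfies $t\le4P(Ck+\log(1/\delta)+\log t)$. By (6), $t\le M$ for some $M\asymp P(k+\log(P/\delta))$.

This means that $v_{j+1}\le v_j/(1+1/M)$. Since $v_0\le1$, we get $\tau_1(\mu,\delta)\lesssim M\log(1/\delta)$.

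*Lower bound.* Jensen's inequality, applied to the spectral measure of $\mathbf 1_A-\mu(A)$, gives
$${\rm Var}_\mu(K^j\mathbf 1_A)\ge\mu(A)\mu(A^c)\,\big(1-\Gamma_1(A)\big)^{2j}.$$
So $\tau_1(\mu,\delta)\gtrsim\Gamma_1(A)^{-1}\log(1/\delta)$ whenever $\mu(A)\mu(A^c)\ge\sqrt\delta$ and $\Gamma_1(A)\le1/2$. The second condition holds in all three examples once $\kappa_0$ is large.

In Propositions 9 and 11, $\mu(A)\mu(A^c)\ge3/16\ge\sqrt\delta$. As in E.1, these examples give the lower bound $P(d+\log P)\log(1/\delta)$.

Finally, suppose that $R^2:=\frac14\log(1/\delta)$ is at least $18\log\kappa$. The set in Proposition 10 then satisfies $\mu(A)\mu(A^c)\ge\delta^{1/4}/2\ge\sqrt\delta$, and it gives the lower bound $P\log^2(1/\delta)$. If instead $R^2<18\log\kappa$, then $\log(1/\delta)\lesssim\log P$, and this term is already covered. ∎
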